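# Smoothing a Non-smooth Lower Level Preserves Stationarity Exactly at Symmetric Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-level problem with a non-smooth lower level is commonly attacked by smoothing that level, computing stationary points, and sending the smoothing parameter to zero. We determine when some smoothing makes the limits Clarke stationary for the original problem. For norm penalties and constraints given by analytically cone-reducible convex sets, such a smoothing exists if and only if every tangent cone of the set is, modulo its lines, homogeneous and self-dual. A log-determinant barrier then works, without strict complementarity. Thus the nuclear norm, the group lasso and semidefinite constraints can be smoothed soundly. No twice differentiable smoothing, convex or not, is sound for the spectral norm, the fused lasso or the exponential cone. We also prove a rigidity theorem that singles out the log-determinant, and show that the usual smoothings of the nuclear norm, the largest eigenvalue and OSCAR produce spurious limits.

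## 1 Introduction

Hyper-parameter selection, data re-weighting and data poisoning are bi-level problems, and their lower level often contains a non-smooth penalty or a constraint. Implicit differentiation is then unavailable. The paper *Efficient Method for Bi-level Optimization with Non-smooth Lower-Level Problem*, which we call SPNBO after its algorithm, proposes a general remedy. It replaces the penalty by any convergent sequence of $C^2$ functions and solves the smoothed problems to decreasing tolerances. Its aim is one method that reaches stationary points of the original problem for general penalties, with OSCAR as the main example.

Other guarantees cover particular structures or weaker notions of stationarity (Table 1). Okuno et al. (2021) treat $\ell_p$ penalties. Yan & Fukushima (2011) obtain C-stationarity, a multiplier condition, for symmetric cone complementarity constraints. Xu et al. (2024) show that barrier-smoothed Jacobians approach an outer estimate of the Clarke Jacobian. Schechtman (2024) proves that gradient limits of uniformly Lipschitz definable families form conservative fields, which can exceed the Clarke subdifferential at kinks. Solla & Royset (2026) keep a non-smooth surrogate and use gradient sampling.

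Table 1: Guarantees for smoothing methods.

| Reference | Setting | Guarantee |
|---|---|---|
| Yan & Fukushima (2011) | Symmetric cones | C-stationarity |
| Okuno et al. (2021) | $\ell_p$ penalties | Scaled KKT conditions |
| SPNBO | Composite penalties | Directional-derivative conditions |
| Xu et al. (2024) | Inequalities with independent gradients | Outer estimate of the Clarke Jacobian |
| Schechtman (2024) | Definable families | Conservative field |
| This paper | Reducible norms and constraints, all smoothings | Clarke stationarity, necessary and sufficient condition |

To our knowledge, it was not known for which of these non-smooth terms a correct smoothing exists. The answer is governed by the cones that underlie self-scaled interior-point methods (Nesterov & Todd, 1997). Tunçel (1998) showed that symmetric primal-dual scalings exist only on those cones. We show that every correct smoothing contains such scalings among the limits of its Hessians.

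**Contributions.**

1. We characterize the reducible penalties and constraints that have a stationarity-preserving smoothing (Theorem 1).
2. We construct such a smoothing whenever one exists. It applies under a rank condition on the hyper-parameters, and generically without it (Theorem 2).
3. We show that on an irreducible symmetric cone of rank at least two, the log-determinant is the only possible non-quadratic smooth profile (Theorem 3).

## 2 Preliminaries

### 2.1 Formulation

For a proper closed convex function $\phi$ on $\mathbb R^d$, consider

$$\min_{\lambda\in\mathbb R^m}F(\lambda):=f(w^*(\lambda),\lambda),\qquad w^*(\lambda)=\arg\min_w\ g(w,\lambda)+\phi(w).\tag{1}$$

A weight $\exp(\lambda_1)$ on $\phi$ can be absorbed into $g$.

**Assumption 1.** $f$ is $C^1$, $g$ is $C^2$, and $g(\cdot,\lambda)$ is strongly convex, locally uniformly in $\lambda$.

Then $w^*$ and $F$ are locally Lipschitz. We write $\partial$ for the Clarke subdifferential or Jacobian, and put $R=D_\lambda\nabla_wg\in\mathbb R^{d\times m}$.

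### 2.2 Non-smooth terms and their corners

Let $K$ be a nonempty closed convex set. We study two kinds of terms.

1. **Constraints:** $\phi=\delta_K$, the indicator function.
2. **Penalties:** $\phi=\sigma_K=\max_{x\in K}\langle x,\cdot\rangle$ with $K$ compact. Every norm has this form, with $K$ its dual ball.

The dual of a cone $C$ is $C^*=\{y:\langle y,C\rangle\ge0\}$. A *proper* cone is closed, convex, pointed and solid. It is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. Orthants, Lorentz cones, positive semidefinite (PSD) cones and their products are symmetric.

**Definition 1.** A *chart* of $K$ at $x$ is an analytic diffeomorphism $\Psi=(\Xi,s)$ from a neighborhood of $x$ in $\operatorname{aff}K$ onto a neighborhood of $0$ in $V\times\mathbb R^\ell$, such that $\Psi(x)=0$ and locally $K=\Xi^{-1}(C)$ for a proper cone $C\subset V$. We allow $V=\{0\}$. We call $C$ the *corner cone* at $x$. The set $K$ is *reducible* if it has a chart at each of its points.

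This is the analytic version of cone reducibility (Bonnans & Shapiro, 2000). The derivative of $\Psi$ identifies the tangent cone $T_K(x)$ with $C\times\mathbb R^\ell$, so $C$ is unique up to isomorphism. All polyhedra are reducible, and Section 5 gives curved examples.

## 3 Proposed Method

### 3.1 Smoothing technique

Let $G$ be the graph of $\partial\phi$.

**Definition 2.** A *smoothing* of $\phi$ is a sequence of $C^2$ functions $\phi_k$ on open subsets of $\mathbb R^d$ such that each graph $G_k$ of $\nabla\phi_k$ is closed, and each point of $G$ is a limit of points $\zeta_k\in G_k$.

For finite $\phi$, this includes every sequence in $C^2(\mathbb R^d)$ that converges locally uniformly to $\phi$, which is the notion used in SPNBO. To see this, take $(w,v)\in G$ and minimize $\phi_k-\langle v,\cdot\rangle+\|\cdot-w\|^2$ on a ball around $w$.

The $k$-th smoothed problem minimizes $f$ subject to $\nabla_wg+\nabla\phi_k=0$. Its approximate KKT conditions at $(w_k,\lambda_k)$, with multiplier $p_k$, are

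$$\|\nabla_wg+\nabla\phi_k\|\le\epsilon_k,\quad\|\nabla_wf-(\nabla^2_{ww}g+\nabla^2\phi_k)p_k\|\le\epsilon_k,\quad\|\nabla_\lambda f-R^\top p_k\|\le\epsilon_k.\tag{2}$$

**Definition 3.** A smoothing is *sound* if the following holds for every $m$ and every $f,g$ satisfying Assumption 1. Suppose that, along a subsequence, (2) holds with $\epsilon_k\to0$ and $(w_k,\lambda_k)\to(w,\lambda)$, and that $\operatorname{rank}R(w,\lambda)=d$. Then $w=w^*(\lambda)$ and $0\in\partial F(\lambda)$.

The rank condition is the ample parameterization of Dontchev & Rockafellar (2001). With one free weight per training example, it holds when the per-example gradients span $\mathbb R^d$.

### 3.2 Determinant barrier method

Every symmetric cone carries a determinant polynomial (Appendix A).

**Definition 4.** A *determinant barrier* is a $C^\infty$ function $B$ on $\operatorname{ri}K$ with the following property. Each $x\in K$ has a chart with a symmetric corner cone for which $B+\log\det\Xi$ extends smoothly to a neighborhood of $x$.

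Let $\mu_k\downarrow0$, and let $\pi$ be the projection onto $\operatorname{aff}K$. We use

$$\phi_k(w)=\mu_kB(\pi w)+\|w-\pi w\|^2/(2\mu_k)\qquad\text{for }\delta_K,\tag{3}$$

$$\phi_k(w)=\max_{x\in\operatorname{ri}K}\ \langle w,x\rangle-\mu_kB(x)\qquad\text{for }\sigma_K.\tag{4}$$

Formula (4) assumes $\nabla^2B\succ0$, which holds in our examples. Appendix D gives the modification for general $B$. The method computes points satisfying (2) for $k=1,2,\dots$ with any smooth solver.

## 4 Theoretical Analysis

Proofs are in the appendix. We first translate soundness into geometry.

The *secant cone* $\Sigma(\zeta)$ at $\zeta\in G$ consists of all limits of $(\zeta_j-\zeta_j')/t_j$ with $\zeta_j,\zeta_j'\to\zeta$ in $G$ and $t_j\downarrow0$. It is the graph of Thibault's strict derivative (Klatte & Kummer, 2002). For $H\succ0$, put

$$\Sigma_H(u)=\{p:(p,u-Hp)\in\Sigma(\zeta)\}.$$

**Lemma 1.** Let $w=w^*(\lambda)$, $\zeta=(w,-\nabla_wg)$ and $H=\nabla_{ww}^2g$. If $\operatorname{rank}R=d$, then
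$$\partial F(\lambda)=\nabla_\lambda f-R^\top\operatorname{conv}\Sigma_H(\nabla_wf).$$

**Definition 5.** A pair $(p,q)$ is *admissible* at $\zeta$ if $p\in\operatorname{conv}\Sigma_H(Hp+q)$ for every $H\succ0$. A *limit tangent* $(\zeta;p,q)$ of a smoothing is a subsequential limit of $\big((w_k,\nabla\phi_k(w_k));\,p_k,\nabla^2\phi_k(w_k)p_k\big)$, for arbitrary $w_k$ and $p_k$.

**Proposition 1.** A smoothing is sound if and only if every limit tangent has $\zeta\in G$ and $(p,q)$ admissible at $\zeta$.

Admissible pairs must respect the order defined by the tangent cone.

**Proposition 2.** Let $K$ have a chart at $x$, and let $T=T_K(x)$. Every pair admissible for $\delta_K$ at $(x,0)$ satisfies

$$p\in\operatorname{ri}T\Rightarrow q\in T^*,\qquad q\in\operatorname{ri}T^*\Rightarrow p\in T.\tag{5}$$

The same holds for $\sigma_K$ at $(0,x)$, with the normal cone $N_K(x)$ in place of $T$.

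**Proposition 3.** If $K$ is reducible and all its corner cones are symmetric, then $K$ has a determinant barrier. For any such barrier, (3) is a smoothing whose limit tangents satisfy $\zeta\in G$ and $(p,q)\in\Sigma(\zeta)$.

These lead to the main result.

**Theorem 1.** *Let $K$ be reducible, and let $\phi=\delta_K$, or $\phi=\sigma_K$ with $K$ compact. Then $\phi$ has a sound smoothing if and only if every corner cone of $K$ is symmetric. For $\sigma_K$, the smoothing can then be chosen in $C^\infty(\mathbb R^d)$ and locally uniformly convergent.*

*A single chart with a non-symmetric corner cone excludes sound smoothings, even if $K$ has no charts elsewhere.*

**Corollary 1.** The indicator of a proper cone has a sound smoothing if and only if the cone is symmetric. For a polytope $K$, each of $\delta_K$ and $\sigma_K$ has one if and only if $K$ is simple.

Indeed, the identity is a chart at the apex of any proper cone. Symmetric cones are reducible by (J4) below, and the polyhedral ones are the simplicial cones.

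The obstruction persists under exact solves, and under convex smoothings tailored to the instance.

**Proposition 4.** Suppose $K$ has a non-symmetric corner cone.

(a) Every smoothing fails Definition 3 on an instance with $g$ quadratic, $f\in C^\infty$ and $\epsilon_k=0$.

(b) There is one analytic instance $(f,g)$ on which every smoothing by convex functions fails Definition 3.

Next we remove the rank condition for generic problems, including those with a single hyper-parameter.

**Theorem 2.** *Let $f,g,\phi$ be definable in an o-minimal structure, for example semialgebraic, and let Assumption 1 hold. For almost every $c\in\mathbb R^d$, the problem with $g-\langle c,w\rangle$ in place of $g$ has this property: every sound smoothing satisfies the conclusion of Definition 3 at all limit points, whatever the rank of $R$.*

Finally we ask how much freedom a sound smoothing of $\delta_C$ has. A *profile* is a $C^3$ function $\theta$ with nonsingular Hessian on a connected open set, for which there are $x_k\to0$ and $r_k\downarrow0$ such that, for each $\xi$ in that set,

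$$\nabla\phi_k(x_k+r_k\xi)\to0,\qquad\nabla^2\phi_k(x_k+r_k\xi)\to\nabla^2\theta(\xi).$$

**Theorem 3.** *Let $C$ be an irreducible symmetric cone of rank at least two. Every profile of a sound smoothing of $\delta_C$ is either quadratic or, up to an affine function, $-\tau\log\det(\pm(\xi-\xi_0))$ with $\tau>0$.*

The last step of its proof is a Liouville-type computation. It is related to Bertram (1996) and to the classification of self-scaled barriers (Hauser & Güler, 2002).

## 5 Applications

### 5.1 Which terms can be smoothed

Table 2: Consequences of Theorem 1.

| Term | Corner cones | Barrier for a sound smoothing |
|---|---|---|
| Lasso, disjoint group lasso | Orthants | $-\sum_i\log(1-\lVert x_{\mathcal G_i}\rVert^2)$ |
| OSCAR with positive weights | Orthants | Logarithmic barrier of the facets |
| Nuclear norm | PSD | $-\log\det(I-X^\top X)$ |
| Largest eigenvalue | PSD | $-\log\det X$ on $\operatorname{tr}X=1$ |
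| Symmetric cone constraint | Symmetric | $-\log\det$ |
| $\ell_\infty$ penalty or $\ell_1$-ball constraint, $d\ge3$ | Include an $\ell_1$ epigraph | None exists |
| Spectral norm or nuclear-ball constraint, size at least $3\times3$ | Include a nuclear-norm epigraph | None exists |
| Fused lasso ($d\ge3$), anisotropic 2D total variation | Some are not simplicial | None exists |
| Exponential cone constraint | Include the cone itself | None exists |

The positive matrix rows follow from the Schur complement charts (J4). The dual ball of OSCAR is simple because the linearity cones of OSCAR are the signed permutations of $\{w_1\ge\dots\ge w_d\ge0\}$.

For the negative rows, we use that *the epigraph of a norm is symmetric only if the norm is Euclidean*. Choose the Jordan unit $e=(1,0)$. The reflection $(t,z)\mapsto(t,-z)$ fixes $e$, so it is a Jordan automorphism and preserves the trace. Hence $\operatorname{tr}(t,z)=rt$, where $r$ is the rank. The reflection therefore sends a primitive idempotent $c$ to $2e/r-c$, which lies in the cone only if $r\le2$. So the cone is a Lorentz cone, and the unit ball is an ellipsoid.

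For a chart of the nuclear ball at $e_1e_1^\top$, write nearby matrices as
$$\exp(ae_1^\top-e_1a^\top)\operatorname{diag}(1-t,Z)\exp(be_1^\top-e_1b^\top)^\top,\qquad a,b\perp e_1.$$
This parametrization has invertible derivative at $0$, and the ball becomes $\|Z\|_*\le t$.

The fused lasso and anisotropic total variation are support functions of weighted graphic zonotopes. Their graphs are a path joined to one extra vertex, and a grid. Such a zonotope is simple only if every 2-connected component of its graph is complete (Postnikov et al., 2008). The exponential cone is neither $\mathbb R^3_+$ nor a Lorentz cone, and these are the only symmetric cones in dimension three.

### 5.2 Common smoothings that are unsound

Even when a sound smoothing exists, the customary one can violate (5). Below, $\mathbf 1$ is the $2\times2$ matrix of ones, and $\eta>0$ is small.

**Nuclear norm.** Take $\operatorname{tr}(W^\top W+\mu^2I)^{1/2}$ at $W=\mu^{2/3}X$, with $X=\operatorname{diag}(1,2)$. The gradient $(I+\mu^{2/3}X^{-2})^{-1/2}$ tends to $I$, where the normal cone is the PSD cone. On symmetric $p$, the Hessian tends to $\frac12(X^{-2}pX^{-1}+X^{-1}pX^{-2})$. At $p=\mathbf 1$ this matrix has determinant $-1/64$. So $p=\mathbf 1+\eta I$ violates (5).

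**Largest eigenvalue.** Take $\mu\log\operatorname{tr}e^{W/\mu}$ at the $3\times3$ matrix $W=\operatorname{diag}((\mu\log\mu)I+\mu X,\,0)$, with $X=\operatorname{diag}(0,2)$. The gradient tends to $e_3e_3^\top$. On the upper block, the Hessian tends to $D\exp(X)$. The matrix $D\exp(X)[\mathbf 1]$ is indefinite because $(\mathrm e^2-1)/2>\mathrm e$. So $p=-\operatorname{diag}(\mathbf 1+\eta I,0)$ violates (5).

**OSCAR.** For $d=2$, the smoothing in SPNBO is $\sum_rc_r(\langle r,w\rangle^2+\mu^2)^{1/2}$, with $c_r>0$ and $r\in\{e_1,e_2,e_1\pm e_2\}$. Take $w=\mu^{2/3}x$ with $x=(2,1)$. The gradient tends to the vertex with normal cone $N=\{w_1\ge w_2\ge0\}$. The Hessian tends to $A=\sum_rc_rrr^\top/\langle r,x\rangle^3$. Since $Ae_1\in\operatorname{int}N^*$, the vector $p=e_1-\eta e_2\notin N$ violates (5).

In each case, Appendix B gives a quadratic $g$ and a linear $f$ for which points satisfying (2) converge to a point that is not Clarke stationary.

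## 6 Conclusion

For reducible norms and constraints, smoothing can guarantee Clarke stationarity exactly when the corner cones are symmetric, and determinant barriers then provide the guarantee. Our results are asymptotic and assume a strongly convex lower level. They do not cover nonconvex $\ell_p$ penalties, and Theorem 3 concerns only smooth profiles. The barrier can also be expensive: for OSCAR it has exponentially many terms.

## References

- *Efficient method for bi-level optimization with non-smooth lower-level problem* (SPNBO). Manuscript.
- W. Bertram. Un théorème de Liouville pour les algèbres de Jordan. *Bull. Soc. Math. France*, 1996.
- J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. Daniilidis and C. H. J. Pang. Continuity and differentiability of set-valued maps revisited in the light of tame geometry. *J. London Math. Soc.*, 2011.
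- A. L. Dontchev and R. T. Rockafellar. Ample parameterization of variational inclusions. *SIAM J. Optim.*, 2001.
- J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.
- M. S. Gowda and R. Sznajder. Schur complements, Schur determinantal and Haynsworth inertia formulas in Euclidean Jordan algebras. *Linear Algebra Appl.*, 2010.
- R. Hauser and O. Güler. Self-scaled barrier functions on symmetric cones and their classification. *Found. Comput. Math.*, 2002.
- D. Klatte and B. Kummer. *Nonsmooth Equations in Optimization*. Kluwer, 2002.
- Yu. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 1997.
- T. Okuno, A. Takeda, A. Kawana and M. Watanabe. On $\ell_p$-hyperparameter learning via bilevel nonsmooth optimization. *JMLR*, 2021.
- A. Postnikov, V. Reiner and L. Williams. Faces of generalized permutohedra. *Doc. Math.*, 2008.
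- S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.
- M. Solla and J. O. Royset. Optimistic bilevel optimization with composite lower-level problem. arXiv:2602.05417, 2026.
- L. Tunçel. Primal-dual symmetry and scale invariance of interior-point algorithms for convex optimization. *Math. Oper. Res.*, 1998.
- M. Xu, Y.-H. Dai, X.-W. Liu and B. Wang. Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings. arXiv:2408.09661, 2024.
- T. Yan and M. Fukushima. Smoothing method for mathematical programs with symmetric cone complementarity constraints. *Optimization*, 2011.

## Appendix A: Standard facts

**Jordan algebras.** Facts (J1)–(J3) are in Faraut & Korányi (1994), and (J4) is in Gowda & Sznajder (2010).

**(J1)** A symmetric cone $C$ is the cone of squares of a Euclidean Jordan algebra $(V,\circ)$, whose unit $e$ can be any interior point. It is self-dual for the trace inner product, which we use on $V$. Each $\xi$ has a spectral decomposition $\sum_{i=1}^rt_ie_i$ in a Jordan frame, and $\det\xi=\prod t_i$ is a polynomial.

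**(J2)** A frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$. Multiplication $L(\xi)$ and the quadratic representation $P(\xi)=2L(\xi)^2-L(\xi^2)$ act on $V_{ij}$ as $(t_i+t_j)/2$ and $t_it_j$. Restricting $i,j$ to a subset gives a subalgebra. If $C$ is irreducible, every $V_{ij}$ is nonzero.

**(J3)** The positive definite automorphisms of $C$ are the maps $P(\omega)$ with $\omega\in\operatorname{int}C$. They include every $\exp L(h)$. We have $P(P(a)b)=P(a)P(b)P(a)$. Automorphisms of $C$ that fix $e$ are Jordan automorphisms. The function $-\log\det\xi$ has gradient $-\xi^{-1}$ and Hessian $P(\xi)^{-1}$.

**(J4)** Let $\bar\xi\in C$, and let $V_1\oplus V_{1/2}\oplus V_0$ be the Peirce decomposition for its support idempotent. For $\xi$ near $\bar\xi$, define the Schur complement $\xi^\flat=\xi_0-P(\xi_{1/2})\xi_1^{-1}\in V_0$. Then $\det\xi=\det\xi_1\cdot\det\xi^\flat$, and $\xi\in C$ if and only if $\xi^\flat\in C\cap V_0$. Inverses and determinants are taken in the subalgebras. Thus $(\xi^\flat,\xi_1-\bar\xi,\xi_{1/2})$ is a chart at $\bar\xi$ with a symmetric corner cone.

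**Secants.** The map $\zeta\mapsto\Sigma(\zeta)$ has closed graph, and $\Sigma=-\Sigma$. A pair $(p,q)$ is admissible exactly when, for every $H\succ0$,
$$(p,q)\in\operatorname{conv}\{(p',q')\in\Sigma:\ Hp'+q'=Hp+q\}.$$
This gives two properties.

**(S1)** Secants are admissible. Admissibility commutes with negation, with exchanging $p$ and $q$ (replace $H$ by $H^{-1}$), and with the maps $(p,q)\mapsto(Mp,M^{-\top}q)$.

**(S2)** Admissible pairs satisfy $\langle p,q\rangle\ge0$. Secants do so by monotonicity, and the set $\{p':\langle p',u-p'\rangle\ge0\}$ is convex.

We also change coordinates.

**(S3)** A $C^2$ diffeomorphism $\Psi$ induces the $C^1$ diffeomorphism $\Theta(x,y)=(\Psi(x),D\Psi(x)^{-\top}y)$. It carries normal-cone graphs and gradient graphs to their counterparts in the new coordinates. Hence $D\Theta$ carries secant cones to secant cones and limit tangents to limit tangents.

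## Appendix B: The criterion

**Proof of Lemma 1.** Let $S=(H+\partial\phi)^{-1}$. It is the gradient of the conjugate of $\phi+\frac12\langle\cdot,H\cdot\rangle$. So it is Lipschitz, and its Jacobians are symmetric with $0\preceq DS\preceq H^{-1}$.

The map $z\mapsto(S(z),z-HS(z))$ is a bi-Lipschitz parametrization of $G$. Let $\bar z$ correspond to $\zeta$. Then $\Sigma_H(u)$ is the set of limits of $(S(z_j+t_ju)-S(z_j))/t_j$ with $z_j\to\bar z$ and $t_j\downarrow0$. This set contains all limits of $DS(z_j)u$. By the mean value theorem it lies in $\partial S(\bar z)u$ (Clarke, 1983, Proposition 2.6.5). Using symmetry and Clarke's Theorem 2.6.6, we obtain, for any $\zeta\in G$ and $H\succ0$,

$$\operatorname{conv}\Sigma_H(u)=\partial S(\bar z)u=\partial\langle u,S\rangle(\bar z).\tag{6}$$

Now $w^*=S\circ z$, where $z(\lambda')=Hw^*(\lambda')-\nabla_wg(w^*(\lambda'),\lambda')$. Since $w^*$ is Lipschitz and $H=\nabla^2_{ww}g(w,\lambda)$, the map $z$ is strictly differentiable at $\lambda$ with derivative $-R$. Likewise, for $u=\nabla_wf(w,\lambda)$, the function $F-\langle u,S\circ z\rangle$ has strict derivative $\nabla_\lambda f$. Clarke's chain rule holds with equality when the inner strict derivative is onto (his Theorem 2.3.10). With (6), this proves the lemma. ∎

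**Proof of Proposition 1.** Assume the criterion, and take a sequence as in Definition 3. Then $\nabla\phi_k(w_k)\to v=-\nabla_wg(w,\lambda)$. Since $((w,v);0,0)$ is a limit tangent, $(w,v)\in G$. This means $w=w^*(\lambda)$.

Put $H=\nabla^2_{ww}g(w,\lambda)$. If $p_k$ were unbounded, dividing the second condition of (2) by $\|p_k\|$ would give a limit tangent $(p,-Hp)$ with $p\ne0$. That contradicts (S2). So a subsequence yields an admissible pair with

$$Hp+q=\nabla_wf,\qquad R^\top p=\nabla_\lambda f.\tag{7}$$

The rank of $R$ has not been used so far. With the rank condition, Lemma 1 gives $0\in\partial F(\lambda)$.

Conversely, let $(w_k,v_k;p_k,q_k)\to(\zeta;p,q)$ be a limit tangent. For $H\succ0$, put $g=\frac12\langle w,Hw\rangle-\langle\lambda,w\rangle$ and $\lambda_k=Hw_k+v_k$, so that $R=-I$.

- If $\zeta\notin G$, take $f=0$ and zero multipliers. Then (2) holds exactly, but the limit has $w\ne w^*(\lambda)$.
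- If $\zeta\in G$ and admissibility fails for $H$, take $u=Hp+q$ and $f=\langle u,w\rangle-\langle p,\lambda\rangle$. Then (2) holds with $\epsilon_k\to0$, while $\partial F=\operatorname{conv}\Sigma_H(u)-p$ does not contain $0$. ∎

## Appendix C: Necessity

**Reduction to a proper cone.** Let $K$ have a chart at $\bar x$, and let $T=T_K(\bar x)$. Extend the chart by the identity in the directions orthogonal to $\operatorname{aff}K$, and compose it with a linear map so that its derivative at $\bar x$ is $I$. It then maps $K$ locally onto $T$, and $D\Theta(\bar x,0)=I$. By (S3), $\delta_K$ at $(\bar x,0)$ and $\delta_T$ at $(0,0)$ have the same admissible pairs.

By (S1) we may take $T=C\times\mathbb R^\ell\times\{0\}$. Write $p=(p^1,p^2,p^3)$, and similarly for $q$. Every secant, and hence every admissible pair, satisfies

$$q^2=0,\qquad p^3=0.\tag{8}$$

Taking $H$ block diagonal shows that $(p^1,q^1)$ is admissible for $\delta_C$ at $(0,0)$.

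**Proof of Proposition 2.** By the reduction, we may assume $T=C$. Let $(p,q)$ be admissible with $p\in\operatorname{int}C$. Fix $y\in\operatorname{int}C$. We show that $\langle y,q\rangle\ge0$.

Put $c=(p+y)/2$ and $h=(p-y)/2$. For unit vectors $n\in C^*$, the quantity $\langle n,c\rangle^2-\langle n,h\rangle^2=\langle n,p\rangle\langle n,y\rangle$ has a positive lower bound. So for small $\eta>0$, the matrix $H_0=(hh^\top+\eta I)^{-1}$ satisfies

$$\langle h,H_0h\rangle<1,\qquad\langle n,c\rangle^2>\langle n,H_0^{-1}n\rangle\quad\text{for all unit }n\in C^*.\tag{9}$$

Let $H=tH_0$ and $x=p+H^{-1}q$. For large $t$, (9) remains true for $c'=(x+y)/2$ and $h'=(x-y)/2$.

Let $S=(H+N_C)^{-1}$. At a point $z$ where $S$ is differentiable, put $W=H-H\,DS(z)\,H$, so that $0\preceq W\preceq H$. We claim that $\langle y,Wx\rangle\ge0$.

If $S(z)\in\operatorname{int}C$, then $W=0$. Otherwise choose a unit vector $n\in-N_C(S(z))\subset C^*$. The map $S$ is constant on $z-\mathbb R_+n$, so $DS(z)n=0$ and $WH^{-1}n=n$. The Cauchy–Schwarz inequality for $W$ gives
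$$\langle n,c'\rangle^2\le\langle c',Wc'\rangle\langle n,H^{-1}n\rangle.$$
By (9), $\langle c',Wc'\rangle\ge t\ge\langle h',Wh'\rangle$. Since $\langle y,Wx\rangle=\langle c',Wc'\rangle-\langle h',Wh'\rangle$, the claim follows.

The claim passes to $W=H-HJH$ for every $J\in\partial S(0)$. By (6), some such $J$ has $p=J(Hp+q)=JHx$. For this $J$ we have $Wx=q$, so $\langle y,q\rangle\ge0$. Thus $q\in C^*$.

Exchanging and negating the coordinates maps the graph of $N_C$ onto that of $N_{C^*}$. With (S1), this gives the second implication. The statement for $\sigma_K$ follows from (S1), $\partial\sigma_K=N_K^{-1}$ and $N_K(x)=-T^*$. ∎

**Proof of necessity in Theorem 1.** Take a sound smoothing and a chart at $\bar x$. If $\phi=\sigma_K$, exchange the coordinates. In both cases $G$ is then the graph of $N_K$. Each $G_k$ is a closed $C^1$ manifold with Lagrangian tangent spaces, meaning $d$-dimensional spaces on which $\langle q,p'\rangle-\langle p,q'\rangle$ vanishes. Use the coordinates of the reduction.

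*Step 1: every interior pair is a limit tangent.* Fix $a^1\in\operatorname{int}C$ and $b^1\in\operatorname{int}C^*$. Put $a=(a^1,0,0)\in\operatorname{ri}T$ and $b=(b^1,0,0)\in T^*$. Consider
$$E(x,y)=\langle b,x-\bar x\rangle-\langle a,y\rangle+\|x-\bar x\|^2+\|y\|^2.$$

On $G$ the first term is nonnegative, because $K-\bar x\subset T$. Since $a\in\operatorname{ri}T$, some $\eta>0$ has $\bar x+\eta a\in\operatorname{ri}K$. Then $x+\eta a\in K$ for all $x\in K$ near $\bar x$, so $\langle a,y\rangle\le0$ for $y\in N_K(x)$. Hence, in a small closed ball $U$ around $(\bar x,0)$, the function $E$ is positive on $G$ except at the center, where it vanishes.

Minimize $E$ on the compact set $G_k\cap U$. By Definition 2, this set is nonempty for large $k$, and the minimum values have upper limit at most $0$. Cluster points of the minimizers lie in $G$ by Proposition 1. So the minimizers converge to $(\bar x,0)$ and are eventually interior to $U$.

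At such a minimizer, $\nabla E=(b_k,-a_k)$ is orthogonal to the tangent space $\Lambda_k$. Since $\Lambda_k$ is Lagrangian, $(a_k,b_k)\in\Lambda_k$. Also $(a_k,b_k)\to(a,b)$. A subsequence of $\Lambda_k$ converges to a Lagrangian space $\Lambda\ni(a,b)$. All vectors of $\Lambda$ are admissible by Proposition 1.

*Step 2: the limit is a scaling map.* By (8) and the Lagrangian property, $\Lambda$ contains all vectors $((0,p^2,0),(0,0,q^3))$. So its first components form a Lagrangian space $\Lambda^1\subset V\times V$. This space contains $(a^1,b^1)$ and consists of pairs admissible for $\delta_C$.

If $(0,q)\in\Lambda^1$, then (5) gives $b^1+\mathbb Rq\subset C^*$, so $q=0$. Similarly, $(p,0)\in\Lambda^1$ forces $p=0$. Thus $\Lambda^1$ is the graph of an invertible symmetric map $A$, and $A\succ0$ by (S2). Applying (5) again and taking closures gives
$$AC=C^*,\qquad Aa^1=b^1.$$

*Step 3: the cone is symmetric.* We conclude in the spirit of Tunçel (1998). The cone $C$ is self-dual for the inner product $\langle\cdot,A\cdot\rangle$. Given another point $\tilde a\in\operatorname{int}C$, let $\tilde A$ be the map obtained from $(\tilde a,b^1)$. Then $\tilde A^{-1}A$ is an automorphism of $C$ that sends $a^1$ to $\tilde a$. ∎

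**Proof of Proposition 4.** (a) By the necessity just proved, one of the two failures in Appendix B occurs. The first is already exact.

For the second, put $u_k=Hp_k+q_k$. Choose a subsequence with $\|(u_{k_j},p_{k_j})-(u,p)\|\le2^{-j}$. Bump functions with disjoint supports give a $C^\infty$ curve $(u(t),p(t))$ that equals $(u_{k_j},p_{k_j})$ near $t=1/j$ and equals $(u,p)$ at $t=0$. Add $t$ as a hyper-parameter, and take $f=\langle u(t),w\rangle-\langle p(t),\lambda\rangle$. Then (2) holds exactly at $(w_{k_j},\lambda_{k_j},1/j)$. By Lemma 1, the limit is still not stationary.

(b) Let $(\bar w,\bar v)$ be $(\bar x,0)$ for $\delta_K$ and $(0,\bar x)$ for $\sigma_K$, where $\bar x$ is the non-symmetric corner. With $\lambda=(z,u,p,N)$ and $N$ a symmetric matrix, put
$$g=\tfrac12\langle w-\bar w,e^N(w-\bar w)\rangle-\langle z+\bar v,w\rangle,\qquad f=\langle u,w-\bar w\rangle-\langle p,z\rangle.$$

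For convex $\phi_k$, all cluster points of $G_k$ lie in $G$ by maximal monotonicity. The necessity proof then shows that some limit tangent $(p,q)$ at $(\bar w,\bar v)$ fails admissibility for some $H$. Take this $p$, together with $u=Hp+q$, $N=\log H$ and $z_k=H(w_k-\bar w)+v_k-\bar v$. Since $w_k\to\bar w$ and $z_k\to0$, all residuals in (2) tend to zero. By Lemma 1, no element of $\partial F$ at the limit has zero $z$-component. ∎

## Appendix D: Sufficiency

We may assume that $K$ has interior. Otherwise, for $\delta_K$, the quadratic term in (3) contributes a product factor with limit tangents $(0,q)$, and these can be added to any secant. For $\sigma_K$, subtract a linear function and compose with the projection onto the direction space of $\operatorname{aff}K$.

**Proof of Proposition 3.**

*Step 1: the determinants of two charts at one point differ by a unit.* Use the coordinates $(\xi,s)$ of the first chart, and let $h$ be the function $\det\Xi'$ of the second. It is analytic and vanishes near $0$ on the cone $\operatorname{bd}C\times\mathbb R^\ell$. So each homogeneous Taylor part $h_n$ vanishes on that cone.

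For any frame, $h_n(\sum_{i\ge2}t_ie_i,s)$ vanishes for $t_i\ge0$, and hence for all real $t_i$. Therefore $h_n=0$ wherever $\det\xi=0$.

Divide $h_n(\xi+te,s)$ by $\det(\xi+te)$, which is monic of degree $r$ in $t$. When $\xi$ has distinct eigenvalues, the remainder has $r$ roots and degree less than $r$. Such $\xi$ are dense, so the remainder vanishes identically. Setting $t=0$ shows that $\det\xi$ divides $h_n$.

Thus $\det\xi$ divides $h$ as a formal series. By Krull's intersection theorem, it also divides $h$ as a convergent series. The two charts play symmetric roles, so the quotient is a nonvanishing analytic function. It is positive because both determinants are positive on $\operatorname{int}K$.

*Step 2: gluing.* Cover $K$ by charts $\Psi_\alpha$, and take a locally finite smooth partition of unity $\rho_\alpha$ subordinate to their domains. Put
$$B=-\sum_\alpha\rho_\alpha\log\det\Xi_\alpha.$$

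Let $x\in K$ have chart $(\Xi,s)$. If $x$ lies in the domain of $\Psi_\alpha$, then (J4) re-centers that chart at $x$ and changes its determinant by a positive analytic factor. By Step 1, $\log\det\Xi-\log\det\Xi_\alpha$ extends smoothly near $x$. Since $\sum\rho_\alpha=1$, so does $B+\log\det\Xi$.

*Step 3: the graphs converge.* Let $B$ be any determinant barrier. By (S3), we may work in its chart at any given point of $K$. There $\mu B$ has gradient $(-\mu\xi^{-1},0)+O(\mu)$ and Hessian $\operatorname{diag}(\mu P(\xi)^{-1},0)+O(\mu)$.

The gradient blows up at the boundary, so each $G_k$ is closed. Limits of gradients over the center of the chart have the form $(-y,0)$ with $y\in C$, and these are exactly the normal vectors there. Each of them is reached by taking $\xi_k=\mu_k(y+\sqrt{\mu_k}e)^{-1}$.

*Step 4: limit tangents are secants.* The $s$-coordinates contribute a linear factor, and the $O(\mu)$ terms vanish in the limit. So it suffices to treat
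$$\xi_k\to0,\quad\mu_k\xi_k^{-1}\to y,\quad p_k\to p,\quad A_kp_k\to q,\qquad A_k=\mu_kP(\xi_k)^{-1}.$$
We must show that $(p,q)\in\Sigma(0,-y)$ for the graph of $N_C$.

Write $\xi_k=\sum_it_{ik}e_{ik}$. Pass to a subsequence on which the frames converge and $\mu_k/t_{ik}\to y_i$. Put $y^k=\sum_iy_ie_{ik}$, so that $y^k\to y$. Let $V^k$ be the sum of the spaces $V_{ij}$ of the $k$-th frame with $y_i=y_j=0$. Let $p_k^0$ be the projection of $p_k$ onto $V^k$.

On each remaining space $V_{ij}$, the eigenvalue $\mu_k/(t_{ik}t_{jk})$ of $A_k$ tends to infinity. Since $A_kp_k$ is bounded, $p_k-p_k^0\to0$. As $\Sigma$ has closed graph, it is enough to prove

$$(p_k^0,A_kp_k)\in\Sigma(0,-y^k)\quad\text{for each fixed }k.\tag{10}$$

The map $A_k^{1/2}$ is a self-adjoint automorphism of $C$ that preserves $V^k$. Split $A_k^{1/2}p_k^0=s^+-s^-$ with orthogonal $s^\pm\in C\cap V^k$. Put $a^\pm=A_k^{-1/2}s^\pm$ and $b^\pm=A_k^{1/2}s^\pm$. These vectors lie in $C$ and satisfy
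$$\langle a^+,b^-\rangle=\langle a^-,b^+\rangle=\langle a^\pm,y^k\rangle=0.$$

By (J2), $L(y^k)$ is invertible on $(V^k)^\perp$. Choose $h$ with $h\circ y^k=A_k(p_k-p_k^0)$, and let $M_t=\exp(tL(h))$. For $t>0$, both points
$$\big(ta^+,\,-(y^k+tb^-)\big)\quad\text{and}\quad\big(tM_t^{-1}a^-,\,-M_t(y^k+tb^+)\big)$$
lie in the graph of $N_C$. As $t\downarrow0$ they tend to $(0,-y^k)$, and their difference divided by $t$ tends to
$$(a^+-a^-,\ b^+-b^-+h\circ y^k)=(p_k^0,A_kp_k).$$
This proves (10). ∎

**Proof of sufficiency in Theorem 1.** For $\delta_K$, combine Propositions 1 and 3. For $\sigma_K$ with $\nabla^2B\succ0$, the gradient graph of (4) is that of $\mu_kB$ with the coordinates exchanged, so (S1) applies.

For general $B$, let $D=\max_K\|x\|$ and fix an integer $j\ge1$. We claim that for all sufficiently small $\mu$,
$$\mu\nabla^2B(x)\succ-I/j\quad\text{whenever}\quad\|\mu\nabla B(x)\|\le j+1+D.$$

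Suppose not, and take a sequence of violations with $\mu\to0$ along which $x$ and $\mu\nabla B(x)$ converge. In the chart at the limit, $\mu\Xi^{-1}$ (the Jordan inverse) is bounded, and
$$\mu\nabla^2B=D\Xi^\top\mu P(\Xi)^{-1}D\Xi-\langle\mu\Xi^{-1},D^2\Xi\rangle+O(\mu).$$
So the least eigenvalue is bounded below. Its unit eigenvectors give a limit tangent with $\langle p,q\rangle\le-1/j$. This contradicts Proposition 3 and (S2).

Choose such a value $\mu_j\le1/j$, and put $\Phi_j(x)=\mu_j\nabla B(x)+x/j$. This map from $\operatorname{int}K$ to $\mathbb R^d$ is proper. It vanishes at a minimizer of $\mu_jB+\|x\|^2/(2j)$. Over the open ball of radius $j+1$, its Jacobian is positive definite. It is therefore a covering of that ball and has a smooth section.

The section has a symmetric positive definite Jacobian. So it equals $\nabla\phi_j$ for a convex function $\phi_j$ with $\phi_j(0)=0$. Extend $\phi_j$ to $\mathbb R^d$ with a cutoff, leaving it unchanged on the ball of radius $j$.

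The term $x/j$ does not affect limit tangents. Hence all limit tangents of $(\phi_j)$ are secants of the graph of $\partial\sigma_K$.

It remains to check convergence. The functions $\phi_j$ are convex and $D$-Lipschitz on growing balls. Any locally uniform limit of a subsequence shares a subgradient with $\sigma_K$ at every point, and it vanishes at $0$. So it equals $\sigma_K$. Thus $\phi_j\to\sigma_K$ locally uniformly, and Proposition 1 gives soundness. ∎

## Appendix E: Genericity and rigidity

**Proof of Theorem 2.** Let $\Phi(\lambda,c)$ be the objective (1) with $c$ treated as an additional hyper-parameter. It is definable, and its coupling matrix $[R,-I]$ has rank $d$. Let $\Omega$ be the open set of full measure on which $\Phi$ is $C^1$. Put
$$Z(c)=\operatorname{cl}\{(\lambda,\nabla_\lambda\Phi(\lambda,c)):(\lambda,c)\in\Omega\}.$$

A closed-valued definable map is continuous almost everywhere (Daniilidis & Pang, 2011). Fix $c$ at which $Z$ is outer semicontinuous. The set $\partial\Phi$ is the convex hull of limits of gradients taken in $\Omega$ (Clarke, 1983, Theorem 2.5.1). Therefore, for every $\lambda$, the $\lambda$-components of $\partial\Phi(\lambda,c)$ lie in $\partial(\Phi(\cdot,c))(\lambda)$.

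At any limit point, the proof of Proposition 1 gives $w=w^*(\lambda)$ and an admissible pair satisfying (7). Lemma 1 applied to $\Phi$ gives $(0,p)\in\partial\Phi(\lambda,c)$. Hence $0\in\partial(\Phi(\cdot,c))(\lambda)$. ∎

**Proof of Theorem 3.** By Proposition 1, the graph of each $\nabla^2\theta(\xi)$ is admissible at $(0,0)$. By (S2) and (5), $\nabla^2\theta(\xi)$ is a positive definite automorphism of $C$. So it equals $P(\omega(\xi))$, where $\omega=(\nabla^2\theta\,e)^{1/2}$ is $C^1$.

Fix a point $\xi$, and change variables by the constant map $N=P(\omega(\xi)^{-1/2})$. By (J3), the new $\omega$ equals $e$ at that point and has derivative $M=N\,D\omega(\xi)\,N$. The derivative of $P$ at $e$ is $2L$. So symmetry of third derivatives gives
$$(Mh)\circ k=(Mk)\circ h\quad\text{for all }h,k.$$

Taking $k=e$ shows that $M=L(a)$, where $a=Me=\sum a_ie_i$. Next take $h=e_i$ and $0\ne k\in V_{ij}$ with $j\ne i$. This gives $a_i/2=(a_i+a_j)/4$, so all $a_i$ are equal and $M=s(\xi)I$.

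In the original variables, this says $D\omega=sP(\omega)$. Thus the map $\xi\mapsto\omega(\xi)^{-1}$ has Jacobian $-s(\xi)I$. Each of its coordinates depends locally only on the corresponding coordinate of $\xi$. Since $\dim V\ge2$, the function $s$ is constant.

If $s=0$, then $\theta$ is quadratic. Otherwise $\omega^{-1}=-s(\xi-\xi_0)$, so $\nabla^2\theta=s^{-2}P(\xi-\xi_0)^{-1}$. This is the Hessian of $-s^{-2}\log\det(\pm(\xi-\xi_0))$, with the sign of $-s$. ∎
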